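\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}

\title{Minimax Regret for Non-stochastic Bandits\\ With Evolving Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bar-On and Mansour studied adversarial bandits in which the reported loss of every past action may be revised in every round. With $K$ actions and $T$ rounds they obtained regret $\widetilde O(\sqrt{KT+\Lambda})$, where $\Lambda$ sums the errors of all reports, provided that reports become exact within $O((T/K)^{1/4})$ rounds. We remove this condition and replace $\Lambda$ by a multiscale quantity $Q\le4\Lambda$, which is also at most a constant times the sum of the \emph{squared} errors. The bound $\widetilde O(\sqrt{KT+Q})$ is minimax optimal, up to logarithmic factors, for every schedule of non-increasing error bounds. This answers their question about small feedback errors. It also determines, up to logarithmic factors, the minimax regret of delayed bandits for every individual sequence of delays.
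\end{abstract}

\section{Introduction}

A decision maker often has to act on provisional figures. The value of an advertisement or of a trade is first estimated and then corrected, possibly many times, and it may never be known exactly. How much such inaccuracy costs should depend on the size of the errors and on how long they last. This paper determines that dependence up to logarithmic factors.

\paragraph{Evolving feedback}
We use the model of Bar-On and Mansour \cite{BM}, with $K\ge2$ actions and $T\ge K$ rounds. Before play begins, an adversary fixes true losses $\ell_t\in[0,1]^K$ and feedback losses $\ell_\tau^{(t)}\in[0,1]^K$ for $\tau\le t$. In round $t$ the agent plays $a_t\in[K]$. It then sees, for all $\tau\le t$, the vector $\ell_\tau^{(t)}$ (full information) or only the entry $\ell_{\tau,a_\tau}^{(t)}$ (bandit feedback). Its regret is
\[
R(T)\triangleq\max_{a\in[K]}\E\Big[\sum_{t=1}^T(\ell_{t,a_t}-\ell_{t,a})\Big].
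\]
We write $\|\cdot\|$ for $\|\cdot\|_\infty$. Rounds outside $[T]$ have zero loss and zero feedback. We also set $\ell_\tau^{(t)}=\ell_\tau$ for $t\ge T$, which affects no decision.

The main result of \cite{BM} is a bandit regret bound $\widetilde O(\sqrt{KT+\Lambda})$, where
\[
\Lambda=\sum_{t=1}^T\sum_{\tau\le t}\min\big\{1,\|\ell_\tau-\ell_\tau^{(t)}\|_2\big\}.
\]
It assumes that feedback is exact after $d_{\max}$ rounds, with $T\ge256Kd_{\max}^4$. Errors that last longer are handled by a skipping wrapper, which pays for them in full. The authors ask whether their bounds can be improved when the errors are small.

Our bounds depend instead on the net error over the last $w$ rounds, for each dyadic length $w\in\mathcal W=\{1,2,4,\dots\}$:
\begin{equation}\label{eq:Q}
\Delta_{t,w}\triangleq\sum_{\tau=t-w}^{t-1}\big(\ell_\tau-\ell_\tau^{(t-1)}\big),
\qquad
Q\triangleq\sum_{t=1}^T\sum_{w\in\mathcal W}\frac{\|\Delta_{t,w}\|^2}{w}.
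\end{equation}
We call $Q$ the \emph{multiscale inaccuracy}. Lemma~\ref{lem:compare} shows that
\[
Q\le4\Lambda\qquad\text{and}\qquad Q\le7V,\quad\text{where }V\triangleq\sum_{t=1}^T\sum_{\tau\le t}\|\ell_\tau-\ell_\tau^{(t)}\|^2 .
\]

\subsection{Contributions and outline}
As in the corollaries of \cite{BM}, the following rates are obtained by tuning with an upper bound on the inaccuracy. No such bound is needed when error bounds are announced together with the feedback, as happens with delays.

\paragraph{Full-information setting}
Section~\ref{sec:full} gives a variant of Follow-The-Perturbed-Leader (FTPL) with regret $\widetilde O(\sqrt{T+Q})$. It overweights recent feedback at every time scale. This earns a negative regret term, which absorbs the first-order effect of the errors.

\paragraph{Bandit setting}
Section~\ref{sec:bandit} proves our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}):
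\[
R(T)=O\big(\sqrt{KT}\,\ln^{5/2}T+\sqrt Q\,\ln^{3/2}T\big),
\]
with no assumption on $d_{\max}$. The feedback need never become exact.

\paragraph{Lower bound}
Section~\ref{sec:lower} fixes an arbitrary schedule of bounds $\|\ell_\tau^{(t)}-\ell_\tau\|\le\varepsilon_\tau^{(t)}$, non-increasing in $t$. The minimax regret under that schedule is $\widetilde\Theta(\sqrt{KT+Q(\varepsilon)})$, where $Q(\varepsilon)$ is \eqref{eq:Q} evaluated on the bounds.

\paragraph{Applications}
Section~\ref{sec:apps} includes the following consequences.
\begin{itemize}
\item With delay $d$ and hints of accuracy $\epsilon$, the minimax regret is $\widetilde\Theta(\sqrt{KT}+\epsilon\sqrt{dT})$. The corresponding term in \cite{BM} is at least $\sqrt{\epsilon dT}$.
\item If the error after $k$ reports is at most $1/\sqrt k$, the regret is $\widetilde O(\sqrt{KT})$, although $\sqrt\Lambda$ can be of order $T^{3/4}$.
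\item For ordinary delayed bandits we obtain the minimax rate of every delay sequence. It can be polynomially smaller than the skipping bound of \cite{ZS}.
\end{itemize}
The proofs of the lemmas are in the appendix.

\subsection{Additional related works}
Adversarial learning with delays is studied in \cite{WO,CGMM,TCS,ZS,GJ}, among others. Zimmert and Seldin \cite{ZS} obtain regret $O\big(\sqrt{KT}+\min_S(|S|+\sqrt{\ln K\sum_{t\notin S}d_t})\big)$, and Masoudian et al.\ \cite{MZS} match it for monotone delay sequences. In work on delayed bandit convex optimization, Xiang et al.\ \cite{XYS} show that the placement of the delays can change the minimax rate.

Bounds in terms of squared prediction errors are known for optimistic learning with delayed gradients \cite{FOC,HIMM,EJQ}. They assume full information, and they charge for the error in predicting a loss \emph{before} acting. We assume no predictability. Two of their ideas are close to ours: Hsieh et al.\ \cite{HIMM} use an enlarged extrapolation step, and Esposito et al.\ \cite{EJQ} pay for errors with negative movement terms between distant iterates.

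We borrow several tools. FTPL is from \cite{KV}, and its analysis by Gaussian smoothing is from \cite{ALST}. Sampling inferior actions at decreasing rates appears in \cite{BS,AC}, and bonuses that offset estimation variance appear in \cite{ACFS}. Converting one statistical model into another by truncating a signed kernel is a technique of Lou et al.\ \cite{LBP}. Our lower bound adapts the block construction for delays \cite{WO,CGMM}.

\section{Multiscale FTPL}\label{sec:full}
This section requires only $K,T\ge2$. Let $m=\lceil\log_2T\rceil+1$ and $n=m+1$. For $i\in[m]$ let $w_i=2^{i-1}$ and $\rho_i=1/(4w_i)$. Let $c_i=1/2$ for $i<m$, and $c_m=1$.

\paragraph{Loss estimates}
Write $L_t=\sum_{\tau<t}\ell_\tau$. Telescoping moving averages, as in a Haar decomposition, gives for $t\le T+1$
\begin{equation}\label{eq:haar}
L_t=\sum_{i=1}^m\frac{c_i}{w_i}\sum_{s=t-w_i+1}^t(L_s-L_{s-w_i}).
\end{equation}
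We estimate each increment from the feedback that was available at its end:
\begin{equation}\label{eq:G}
G_t=\sum_{i=1}^m\frac{c_i}{w_i}\sum_{s=t-w_i+1}^tF_{s,w_i},
\qquad F_{s,w}=\sum_{\tau=s-w}^{s-1}\ell_\tau^{(s-1)}.
\end{equation}

\paragraph{Mixing}
An \emph{array} $\mathbf X=(X^0,\dots,X^m)$ consists of $n$ vectors in $\mathbb R^K$, and $[x]_0$ denotes the array $(x,0,\dots,0)$. Let $P$ be the symmetric stochastic $n\times n$ matrix that acts on arrays by
\[
(P\mathbf X)^i=X^i+\rho_i(X^0-X^i)\quad(i\ge1),\qquad
(P\mathbf X)^0=X^0-\sum_{i\ge1}\rho_i(X^0-X^i).
\]
The agent maintains
\begin{equation}\label{eq:Y}
\mathbf Y_1=0,\qquad \mathbf Y_{t+1}=P\mathbf Y_t+n[G_{t+1}-G_t]_0,
\end{equation}
and uses $Y_t\triangleq Y_t^0$ as its \emph{score}. New information enters the score with weight $n$ and then spreads to the other components, each at its own time scale.

\begin{algorithm}[ht]
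\caption{Multiscale FTPL}\label{alg:full}
\begin{algorithmic}[1]
\Statex \textbf{Parameters:} $K,T$; $\sigma>0$.
\For{$t=1$ \textbf{to} $T$}
\State Draw $\xi\sim\mathcal N(0,I_K)$ and play $a_t=\argmin_a(Y_{t,a}+\sigma\xi_a)$.
\State Observe the feedback and compute $\mathbf Y_{t+1}$ by \eqref{eq:G} and \eqref{eq:Y}.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
In the analysis we add the estimation error at scale $w_i$ to component $i$. This leaves the score unchanged, and it produces an array whose mean is the true total loss.

\begin{lemma}\label{lem:score}
The scores have the following properties.
\begin{enumerate}
\item[(a)] $Y_{t,a}=\sum_{\tau<t}y_{t,\tau,a}$, where $y_{t,\tau,a}\in[-n,n]$ is a known linear function of $\ell_{\tau,a}^{(\tau)},\dots,\ell_{\tau,a}^{(t-1)}$. Also $\|Y_{t+1}-Y_t\|\le n^2$.
\item[(b)] There are arrays $\mathbf X_t,\mathbf u_t$ with $\mathbf X_1=0$, $X_t^0=Y_t$, and
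\[
\mathbf X_{t+1}=P\mathbf X_t+n\mathbf u_t,\qquad\sum_{i=0}^mu_t^i=\ell_t,\qquad
\sum_{t=1}^T\sum_{i=1}^m\frac{\|u_t^i\|^2}{\rho_i}\le33Q.
\]
In particular, the components of $\mathbf X_t$, and those of $P\mathbf X_t$, have mean $L_t$.
\item[(c)] Every component of $P\mathbf X_t$ is within distance $n\sqrt Q$ of the convex hull of $Y_1,\dots,Y_t$.
\end{enumerate}
\end{lemma}

Set $\eta=2\sqrt{2\ln K}/\sigma$. The next lemma is a be-the-leader inequality in which the gain from mixing leaves only a quadratic error term. It allows offsets and unequal variances, which the bandit algorithm needs.

\begin{lemma}\label{lem:mix}
Let $\Phi(x)=\E\min_a(x_a+b_a+\sigma_a\xi_a)$, where $b\in\mathbb R^K$, $\sigma_a\ge\sigma$ and $\xi\sim\mathcal N(0,I_K)$. Let $q(x)$ be the law of the minimizing index, and let $\Psi(\mathbf X)=\frac1n\sum_i\Phi((P\mathbf X)^i)$. Then $\|q(x)-q(x')\|_1\le\eta\|x-x'\|$. Moreover, if $\mathbf Z=P\mathbf X+n\mathbf u$, then
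\[
q(Z^0)\cdot\sum_{i=0}^mu^i\le\Psi(\mathbf Z)-\Psi(\mathbf X)+\eta n\sum_{i=1}^m\frac{\|u^i\|^2}{\rho_i}.
\]
\end{lemma}

Let $a^*$ be an optimal action and $L^*=L_{T+1,a^*}$. With $b=0$ and $\sigma_a=\sigma$,
\[
R(T)=\underbrace{\sum_t\big(q(Y_t)-q(Y_{t+1})\big)\cdot\ell_t}_{\text{drift}}
+\underbrace{\sum_tq(Y_{t+1})\cdot\ell_t-L^*}_{\text{look-ahead regret}}.
\]
By the two lemmas, the drift is at most $\eta n^2T$, and the look-ahead regret is at most $\Psi(\mathbf X_{T+1})-\Psi(0)-L^*+33\eta nQ$. Since $\Phi(x)\le x_{a^*}$, we have $\Psi(\mathbf X_{T+1})\le L^*$. Also $\Psi(0)\ge-\sigma\sqrt{2\ln K}$. This proves:

\begin{theorem}\label{thm:full}
Algorithm~\ref{alg:full} satisfies $R(T)\le\sigma\sqrt{2\ln K}+\mathcal E$, where $\mathcal E\triangleq\eta(n^2T+33nQ)$.
\end{theorem}

\begin{corollary}\label{cor:full}
If $\bar Q\ge Q$ and $\sigma=n\sqrt{T+\bar Q}$, then $R(T)=O\big(\ln T\sqrt{(T+\bar Q)\ln K}\big)$.
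\end{corollary}

\section{Probing FTPL}\label{sec:bandit}
With bandit feedback, an old observation may be revised long after the sampling probabilities have changed. We therefore take all observations from separate exploration samples, whose rates only decrease. From these samples we simulate the perturbed scores of Algorithm~\ref{alg:full}.

\paragraph{The probing game}
We first work in a game where several actions can be observed at once. Fix $B\ge2K$. In round $t$ the agent chooses a distribution $p_t$ on $[K]$ and pays $p_t\cdot\ell_t$. For every $a$ with $p_{t,a}\ge1/B$, it sees $\ell_{t,a}^{(s)}$ at the end of each round $s\ge t$. Section~\ref{sec:block} reduces bandits to this game. Until then we assume only $K,T\ge2$.

Fix $\sigma\ge16n\sqrt T$, and let $\kappa=\sqrt{8\ln(KT)}$ and $\gamma=\kappa\sigma$. If $\gamma\ge nT$, any strategy satisfies the bound \eqref{eq:probe} that we aim for, so assume $\gamma<nT$. Let $J$ be the least integer with $2^J\gamma\ge nT$. Each action has a \emph{level} $j_{t,a}\in\{0,\dots,J\}$, non-decreasing in $t$ with $j_{0,a}=0$, and a \emph{radius} $r_{t,a}=2^{j_{t,a}}\gamma$.

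\paragraph{Score estimates}
Attach to every pair $(\tau,a)$ two independent unit-rate Poisson processes on $[0,1]$, called \emph{pilot} and \emph{main}. A point is \emph{$j$-active} if it lies in $[0,4^{-j}]$. The agent probes $(\tau,a)$ whenever that pair has a $j_{\tau,a}$-active point. Consequently, in round $t$ and for any $j\ge j_{t-1,a}$, it knows $y_{t,\tau,a}$ for all $\tau<t$ that have a $j$-active point.

The pilot points determine the levels, through
\[
\widehat Y_{t,a,j}=4^j\sum_{\tau<t}y_{t,\tau,a}\cdot\#\{j\text{-active pilot points of }(\tau,a)\}.
\]
The main points produce Gaussian scores by the following lemma.

\begin{lemma}\label{lem:gauss}
For each $s>0$ there is a randomized map $M_s$ with the following property. If $H\sim\mathrm{Poisson}(\lambda)$ and $0\le\lambda\le s^2/64$, then $M_s(H)$ is within total variation distance $2e^{-s^2/70}$ of $\mathcal N(\lambda,s^2)$.
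\end{lemma}

In round $t$, let $j=j_{t,a}$. Using fresh coins, keep each $j$-active main point of $(\tau,a)$, $\tau<t$, with probability $(y_{t,\tau,a}+n)/(2n)$. Let $H_{t,a}$ be the number of points kept, and set
\begin{equation}\label{eq:sim}
\widetilde Y_{t,a}=2n4^jM_s(H_{t,a})-n(t-1),\qquad s=2^{-j}\sigma/(2n).
\end{equation}
We will see that $\widetilde Y_{t,a}$ is nearly $\mathcal N(Y_{t,a},4^j\sigma^2)$.

\paragraph{Two leaders}
Algorithm~\ref{alg:probe} follows two perturbed leaders. The \emph{pessimistic} leader $A_t^+$ penalizes noisy actions, and it receives the weight released when exploration decreases. The \emph{optimistic} leader $A_t^-$ also gives an action a bonus whenever its level rises. The bonus is almost free, because the action is then far behind. It later cancels the pessimist's penalty. Below, $e_a$ is the point mass on $a$.

\begin{algorithm}[ht]
\caption{Probing FTPL}\label{alg:probe}
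\begin{algorithmic}[1]
\Statex \textbf{Parameters:} $K,T$; $B\ge2K$; $\sigma\ge16n\sqrt T$.
\Statex \textbf{Initialize:} $j_a\gets0$ for all $a$; all entries of the array $\mathbf C_0$ equal $6\gamma$.
\For{$t=1$ \textbf{to} $T$}
\While{some $a$ has $j_a<J$ and $\widehat Y_{t,a,j_a}-13n2^{j_a}\gamma>\min_{a'}(\widehat Y_{t,a',j_{a'}}+2^{j_{a'}}\gamma)$}
\State Increase $j_a$ by one for the first such $a$.
\EndWhile
\State Set $j_{t,a}=j_a$ for all $a$, $\beta_t=6(r_t-r_{t-1})$, and $\mathbf C_t=P\mathbf C_{t-1}+n[\beta_t]_0$.
\State Generate $\widetilde Y_t$ by \eqref{eq:sim}.
\State Let $A_t^+=\argmin_a(\widetilde Y_{t,a}+3r_{t,a})$ and $A_t^-=\argmin_a(\widetilde Y_{t,a}+3r_{t,a}-C^0_{t,a})$.
\State Let $S_t=\{a:(t,a)\text{ has a }j_a\text{-active point}\}$.
\State Play $p_t=\frac12e_{A_t^-}+\big(\frac12-\frac{|S_t|}B\big)e_{A_t^+}+\frac1B\sum_{a\in S_t}e_a$.
\EndFor
\end{algorithmic}
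\end{algorithm}

\subsection{Analysis}
\subsubsection{Regret terms}
The scores $Y_t$ are deterministic, and the levels depend only on the pilot points. Given these points, define
\[
\Phi_t(x)=\E_\xi\min_a\big(x_a+r_{t,a}(3+\xi_a/\kappa)\big),
\]
and let $q_t,\Psi_t$ be as in Lemma~\ref{lem:mix}. The lemma applies because $r_{t,a}/\kappa\ge\sigma$. The expected exploration weight of an action at level $j$ is
\[
\nu_j=\frac{1-e^{-2\cdot4^{-j}}}B\le\min\Big\{\frac1{2K},\frac{4^{-j}}K\Big\}.
\]

\begin{lemma}\label{lem:split}
The regret of Algorithm~\ref{alg:probe} is at most $1+\E[R^-+R^+]$, where
\begin{align*}
R^-&=\frac12\sum_tq_t(Y_t-C_t^0)\cdot\ell_t-\frac{L^*}2,\\
R^+&=\sum_t\Big[\Big(\frac12-\sum_a\nu_{j_{t,a}}\Big)q_t(Y_t)\cdot\ell_t+\sum_a\nu_{j_{t,a}}\ell_{t,a}\Big]-\frac{L^*}2.
\end{align*}
\end{lemma}

\subsubsection{Bounds}
We first show that the levels track how far an action has fallen behind.

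\begin{lemma}\label{lem:levels}
With probability at least $1-1/T$, the following hold for all $t\in[T]$ and $a,a'\in[K]$:
\begin{enumerate}
\item[(a)] $Y_{t,a}\le Y_{t,a'}+2r_{t,a'}+14nr_{t,a}$.
\item[(b)] If $j_{t,a}>j_{t-1,a}$, then $Y_{t,a}>\min_{a''}Y_{t,a''}+6nr_{t,a}$.
\end{enumerate}
\end{lemma}

The final radius of the optimal action may be large, but it enters the two regret terms with opposite signs.

\begin{lemma}\label{lem:terms}
On the event of Lemma~\ref{lem:levels}, with $\mathcal E$ as in Theorem~\ref{thm:full},
\[
R^-\le\tfrac12(\mathcal E-3r_{T,a^*})+4\gamma,\qquad
R^+\le\tfrac12(\mathcal E+3r_{T,a^*})+n\sqrt Q+29n\gamma.
\]
\end{lemma}

Outside that event, $R^-+R^+\le T$. We also have $n^2T\le\sigma^2$, $\ln K\le\kappa^2$ and $2\sqrt Q\le\sigma+Q/\sigma$. Hence, on every instance, the regret in the probing game is at most
\begin{equation}\label{eq:probe}
2+\mathcal E+n\sqrt Q+33n\gamma=O\big(n\kappa(\sigma+Q/\sigma)\big).
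\end{equation}

\subsection{Blocking technique}\label{sec:block}
We return to bandit feedback, with $T\ge K$. Let $B$ be the power of two in $[2K,4K)$ and let $N=\lceil T/B\rceil+1$. Algorithm~\ref{alg:block} simulates one probing round by $B$ bandit rounds. Rounds outside $[T]$ are fictitious.

\begin{algorithm}[ht]
\caption{Blocking wrapper}\label{alg:block}
\begin{algorithmic}[1]
\Statex \textbf{Parameters:} a strategy $\mathcal A$ for the probing game with horizon $N$.
\Statex \textbf{Initialize:} draw $o$ uniformly from $\{0,\dots,B-1\}$ and let $t_k=(k-1)B+1-o$.
\For{$k=1$ \textbf{to} $N$}
\State Get $p_k$ from $\mathcal A$ and let $S=\{a:p_{k,a}\ge1/B\}$.
\State Draw a uniformly random injection $\pi_k:[K]\to\{t_k,\dots,t_{k+1}-1\}$.
\State Play each $a\in S$ in round $\pi_k(a)$.
\State In the block's other rounds, sample proportionally to $p_k-\frac1B\sum_{a\in S}e_a$.
\State For every pair $(h,a)$ probed so far, report $\ell_{\pi_h(a),a}^{(t_{k+1}-1)}$ to $\mathcal A$.
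\EndFor
\end{algorithmic}
\end{algorithm}

Given $o$ and the injections, $\mathcal A$ faces an oblivious instance with losses $\ell'_{k,a}=\ell_{\pi_k(a),a}$. Let $R'$ be its regret on that instance, and let $Q'$ be the multiscale inaccuracy of the instance.

\begin{lemma}\label{lem:block}
Algorithm~\ref{alg:block} satisfies $R(T)\le B\,\E R'$, and
\[
\E Q'\le 2Q/B^2+4N(1+\ln2K)(3+\log_2N).
\]
\end{lemma}

Now take $\mathcal A$ to be Algorithm~\ref{alg:probe}, with $n$ and $\kappa$ computed for horizon $N$. Given $\alpha\ge\sqrt{KT}\ln T$, set $\sigma=\max\{16n\sqrt N,\alpha/B\}$. Since $BN\le9T$, we have $n,\kappa^2=O(\ln T)$ and $B\sigma=\Theta(\alpha)$. Lemma~\ref{lem:block} gives $B^2\E Q'\le2Q+O(\alpha^2)$. The right-hand side of \eqref{eq:probe} is affine in the inaccuracy, so taking expectations gives our main result.

\begin{theorem}\label{thm:main}
Let $2\le K\le T$ and $\alpha\ge\sqrt{KT}\ln T$. On every instance, Algorithm~\ref{alg:probe} wrapped in Algorithm~\ref{alg:block}, with the parameters above, has bandit regret
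\[
R(T)=O\Big(\Big(\alpha+\frac Q\alpha\Big)\ln^{3/2}T\Big).
\]
The implied constant is absolute.
\end{theorem}

\begin{corollary}\label{cor:main}
If $\bar Q\ge Q$ and $\alpha=\sqrt{KT}\ln T+\sqrt{\bar Q}$, then
\[
R(T)=O\big(\sqrt{KT}\ln^{5/2}T+\sqrt{\bar Q}\ln^{3/2}T\big).
\]
\end{corollary}

By the next lemma, an upper bound on either $\Lambda$ or $V$ supplies a valid $\bar Q$.

\begin{lemma}\label{lem:compare}
$Q\le4\sum_{t}\sum_{\tau\le t}\|\ell_\tau-\ell_\tau^{(t)}\|\le4\Lambda$, and $Q\le7V$.
\end{lemma}

\section{Lower bound}\label{sec:lower}
A \emph{schedule} is a family $\varepsilon_\tau^{(t)}\in[0,1]$, $1\le\tau\le t<T$, that is non-increasing in $t$. An instance \emph{obeys} the schedule if $\|\ell_\tau^{(t)}-\ell_\tau\|\le\varepsilon_\tau^{(t)}$ throughout. Such an instance has $Q\le Q(\varepsilon)$, where
\[
b_{t,w}=\sum_{\tau=\max\{1,t-w\}}^{t-1}\varepsilon_\tau^{(t-1)},\qquad
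Q_w(\varepsilon)=\frac1w\sum_{t=1}^Tb_{t,w}^2,\qquad
Q(\varepsilon)=\sum_{w\in\mathcal W}Q_w(\varepsilon).
\]

\begin{lemma}\label{lem:lower}
Fix a schedule and $w\in\mathcal W$. For every agent, even one with full information that knows the schedule, some instance obeying the schedule has $R(T)\ge\sqrt{Q_w(\varepsilon)/32}$.
\end{lemma}

For $w\ge T$ we have $Q_{2w}(\varepsilon)=Q_w(\varepsilon)/2$, so $Q(\varepsilon)\le n\max_wQ_w(\varepsilon)$. Exact feedback obeys every schedule, and with exact feedback the minimax bandit regret is at least $\sqrt{KT}/20$ for $2\le K\le T$ \cite[Theorem 5.1]{ACFS}. Together with Corollary~\ref{cor:main}, this proves:

\begin{theorem}\label{thm:minimax}
For every schedule $\varepsilon$, the minimax bandit regret over the instances obeying it is
\[
\widetilde\Theta\big(\sqrt{KT+Q(\varepsilon)}\big).
\]
The hidden factors are polylogarithmic in $T$ and do not depend on $\varepsilon$.
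\end{theorem}

A doubling argument removes the need to know the schedule in advance.

\begin{corollary}\label{cor:online}
The upper bound of Theorem~\ref{thm:minimax} is attainable even if each $\varepsilon_\tau^{(t)}$ is announced only at the end of round $t$.
\end{corollary}

\section{Applications}\label{sec:apps}
All statements in this section concern bandit feedback.

\subsection{Optimistic delayed feedback}
Here a hint $\tilde\ell_\tau$ is reported after round $\tau$, and the true loss replaces it $d$ rounds later. Thus $V\le d\sum_\tau\|\ell_\tau-\tilde\ell_\tau\|^2$.

\begin{corollary}
Given a bound $\bar v\ge\sum_\tau\|\ell_\tau-\tilde\ell_\tau\|^2$, regret $\widetilde O(\sqrt{KT+d\bar v})$ is attainable. If all hints have error at most $\epsilon\le1$ and $1\le d\le T/2$, the minimax regret is $\widetilde\Theta(\sqrt{KT}+\epsilon\sqrt{dT})$.
\end{corollary}

For the lower bound, use the losses in the proof of Lemma~\ref{lem:lower}, with $w\in(d/2,d]$ and all hints equal to $1/2$. Then $Q_w(\varepsilon)\ge\epsilon^2w(T-w)\ge\epsilon^2dT/4$.

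\subsection{Gradually refined feedback}
Suppose that the $k$-th report on each round has error at most $k^{-\mu}$, for a fixed $\mu\in(0,1)$. Then $V\le T\sum_{k\le T}k^{-2\mu}$. Also $Q_w(\varepsilon)\ge w^{1-2\mu}T/2$ for $w\le T/2$.

\begin{corollary}
The minimax regret under this schedule is $\widetilde\Theta(\sqrt{KT}+T^{1-\mu})$.
\end{corollary}

In comparison, $\sqrt\Lambda$ can be of order $T^{1-\mu/2}$, and the condition of \cite{BM} on $d_{\max}$ fails.

\subsection{Arbitrary delays}
Suppose the loss of round $\tau$ arrives at the end of round $\tau+d_\tau$. This obeys the schedule $\varepsilon_\tau^{(t)}=\mathbf 1[t<\tau+d_\tau]$, which the agent observes online. Now $b_{t,w}$ counts the outstanding observations among the last $w$ rounds. The proof of Lemma~\ref{lem:lower} also applies to delayed feedback, since it perturbs only the rounds still outstanding at the end of their interval.

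\begin{corollary}
For every delay sequence, the minimax regret is $\widetilde\Theta\big((KT+\sum_t\sum_{w\in\mathcal W}b_{t,w}^2/w)^{1/2}\big)$. A single algorithm attains it without prior knowledge of the delays.
\end{corollary}

Up to logarithmic factors, this rate never exceeds the bound of \cite{ZS}. To see this, split each count into the rounds inside and outside a set $S$. The first part is at most $|S|$, and its sum over $t$ is at most $|S|\min\{w,T\}$. Lemma~\ref{lem:compare} handles the second part. Hence $Q(\varepsilon)\le2n|S|^2+8\sum_{t\notin S}d_t$.

The rate can be polynomially smaller. Suppose that $\Theta(T/k)$ unknown rounds, at least $k$ apart, have delay $d$, and the others have none. Then $b_{t,w}\le1+\min\{w,d\}/k$, so $Q(\varepsilon)=O(T+dT/k^2)$. For $K=2$, $k=T^{1/4}$ and $d=T^{1/2}$, the regret is $\widetilde O(\sqrt T)$, while the bound of \cite{ZS} is of order $T^{5/8}$.

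\subsection{Corrupted and composite feedback}
As in the skipping lemma of \cite{BM}, replacing the true losses by any sequence $\bar\ell_t\in[0,1]^K$ changes the regret by at most $2\mathcal C$, where $\mathcal C=\sum_t\|\ell_t-\bar\ell_t\|$. Theorem~\ref{thm:main} therefore holds with $Q$ measured against $\bar\ell$ and an added term $2\mathcal C$, and the agent need not know $\mathcal C$. For non-anonymous composite feedback spread over $d$ rounds, $Q\le4dT$. The bound $\widetilde O(\sqrt{(K+d)T})$ of \cite{BM} thus extends to every $d$.

\section{Discussion}
Up to logarithmic factors, the multiscale inaccuracy determines the minimax regret under every non-increasing schedule. In particular, small errors enter through their squares, and no limit on the duration of revisions is needed.

Three questions remain. First, our logarithmic factors are larger than those of \cite{BM,ZS}, so their bounds can be better in cases where ours gives no polynomial gain. We do not know the exact factors. Second, without announced error bounds our tuning needs an upper bound on $Q$, although Theorem~\ref{thm:main} holds for any admissible $\alpha$. Third, the full-information bound of \cite{BM} depends only on $D=\sum_t\|\Delta_{t,T}\|$, which can be smaller than $Q$ when errors in distant rounds cancel. We leave open whether $\widetilde O(\sqrt{KT+D})$ is attainable with bandit feedback.

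\appendix
\section{Deferred proofs from Section~\ref{sec:full}}

\begin{proof}[Proof of Eq.~\eqref{eq:haar}]
Let $A_w=\frac1w\sum_{s=t-w+1}^tL_s$. Then $A_1=L_t$ and
\[
A_w-A_{2w}=\frac1{2w}\sum_{s=t-w+1}^t(L_s-L_{s-w}).
\]
Telescope up to $w_m$. The remainder $A_{w_m}$ is the last term of \eqref{eq:haar}, because $w_m\ge T$ implies $L_{s-w_m}=0$ for $s\le T+1$.
\end{proof}

The matrix $P$ is symmetric and stochastic, and its diagonal entries are at least $1/2$. Its eigenvalues therefore lie in $[0,1]$, and the constant vector has eigenvalue $1$. By the spectral theorem, $h_k\triangleq(P^k)_{00}$ satisfies
\begin{equation}\label{eq:h}
1=h_0\ge h_1\ge h_2\ge\dots\ge1/n.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
(a) Let $g_t=G_{t+1}-G_t$. By \eqref{eq:Y}, $Y_t=n\sum_{s=1}^{t-1}h_{t-1-s}g_s$. Since $G_1=0$,
\[
Y_t=n\Big(G_t-\sum_{k=1}^{t-1}(h_{k-1}-h_k)G_{t-k}\Big),\qquad
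Y_{t+1}-Y_t=n\Big(g_t-\sum_{k=1}^{t-1}(h_{k-1}-h_k)g_{t-k}\Big).
\]
In $G_t$, the reports on a round $\tau<t$ have nonnegative coefficients. These sum to one, as we see by applying \eqref{eq:haar} to a unit loss in round $\tau$. So round $\tau$ contributes a number in $[0,1]$ to $G_{t,a}$, and by \eqref{eq:h} it contributes a number in $[-n,n]$ to $Y_{t,a}$. Next,
\[
g_t=\sum_i\frac{c_i}{w_i}\big(F_{t+1,w_i}-F_{t+1-w_i,w_i}\big),\qquad F_{s,w}\in[0,w]^K.
\]
Hence $\|g_t\|\le\sum_ic_i=n/2$, and $\|Y_{t+1}-Y_t\|\le n^2$.

(b) Define
\[
E_t^i=\frac{c_i}{w_i}\sum_{s=t-w_i+1}^t\Delta_{s,w_i},\qquad
\mathbf E_t=(0,E_t^1,\dots,E_t^m),\qquad\mathbf X_t=\mathbf Y_t+n\mathbf E_t.
\]
The recursion holds with $\mathbf u_t=[g_t]_0+\mathbf E_{t+1}-P\mathbf E_t$. By \eqref{eq:haar} and \eqref{eq:G}, $L_t=G_t+\sum_iE_t^i$. Since $P$ preserves the sum of the components, $\sum_iu_t^i=\ell_t$.

Let $Q^i=\frac1{w_i}\sum_t\|\Delta_{t,w_i}\|^2$, so that $\sum_iQ^i\le Q$. Recall that $\Delta_{t,w}=0$ for $t\notin[T]$. By Cauchy--Schwarz,
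\begin{equation}\label{eq:E}
\|E_t^i\|^2\le\frac1{w_i}\sum_{s=t-w_i+1}^t\|\Delta_{s,w_i}\|^2\le Q^i,
\qquad\sum_t\|E_t^i\|^2\le w_iQ^i.
\end{equation}
Also $E_{t+1}^i-E_t^i=\frac{c_i}{w_i}(\Delta_{t+1,w_i}-\Delta_{t+1-w_i,w_i})$, so $\sum_t\|E_{t+1}^i-E_t^i\|^2\le4Q^i/w_i$. For $i\ge1$ we have $u_t^i=E_{t+1}^i-E_t^i+\rho_iE_t^i$. Therefore
\[
\sum_t\frac{\|u_t^i\|^2}{\rho_i}\le\frac{8Q^i}{\rho_iw_i}+2\rho_iw_iQ^i\le33Q^i.
\]

(c) For $i\ge1$, $Y_{t+1}^i=(1-\rho_i)Y_t^i+\rho_iY_t$ and $Y_1^i=Y_1$. By induction, all components of $\mathbf Y_t$ lie in the convex hull of $Y_1,\dots,Y_t$. The claim follows from \eqref{eq:E}, since $P$ is stochastic.
\end{proof}

We use the following standard fact, stated here for concave functions \cite[Theorem 2.1.5]{Nes}.

\begin{fact}\label{fact:smooth}
Let $\Phi:\mathbb R^K\to\mathbb R$ be concave and differentiable, with $\|\nabla\Phi(x)-\nabla\Phi(x')\|_1\le\eta\|x-x'\|$ for all $x,x'$. Then for $\rho\in[0,1]$,
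\[
\Phi((1-\rho)x+\rho x')\ge(1-\rho)\Phi(x)+\rho\Phi(x')+\frac{\rho(1-\rho)}{2\eta}\|\nabla\Phi(x)-\nabla\Phi(x')\|_1^2.
\]
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
The function $\Phi$ is concave, and $\nabla\Phi=q$. Let $A$ be the minimizing index. Differentiating the Gaussian density gives $\partial_aq_a=\E[\xi_a\mathbf 1[A=a]]/\sigma_a$. Raising $x_a$ lowers $q_a$ and raises every other coordinate of $q$, and the coordinates sum to one. So, as in \cite{ALST},
\[
\sum_{a,a'}|\partial_aq_{a'}|=2\sum_a|\partial_aq_a|\le\frac2\sigma\E[-\xi_A]\le\frac{2\sqrt{2\ln K}}\sigma=\eta.
\]
This proves the Lipschitz bound.

Let $\bar\Phi=\frac1n\sum_i\Phi(Z^i)$ and $v_i=\|q(Z^i)-q(Z^0)\|_1$. By concavity, $\Phi((P\mathbf X)^i)\le\Phi(Z^i)-nq(Z^i)\cdot u^i$. Hence
\[
\bar\Phi-\Psi(\mathbf X)\ge\sum_{i\ge0}q(Z^i)\cdot u^i\ge q(Z^0)\cdot\sum_{i\ge0}u^i-\sum_{i\ge1}v_i\|u^i\|.
\]
Apply Fact~\ref{fact:smooth} to $(P\mathbf Z)^i$ for $i\ge1$, and Jensen's inequality to $(P\mathbf Z)^0$. Since the columns of $P$ sum to one,
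\[
\Psi(\mathbf Z)-\bar\Phi\ge\sum_{i\ge1}\frac{\rho_iv_i^2}{4\eta n}.
\]
Add the two inequalities and use $v_i\|u^i\|\le\rho_iv_i^2/(4\eta n)+\eta n\|u^i\|^2/\rho_i$.
\end{proof}

\section{Deferred proofs from Section~\ref{sec:bandit}}
\subsection{Gaussian simulation}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $\phi$ be the density of $\mathcal N(0,s^2)$, and let $\xi,\xi'$ be standard normal variables, independent of each other and of $H$. The Hermite polynomial $\mathrm{He}_k(x)=\E(x+\mathrm i\xi')^k$ is real and monic. Its zeros are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{k-1}$, so they lie in $[-2\sqrt k,2\sqrt k]$. Define
\[
f_k(z)=\phi(z)\,\E\Big(1+\frac z{s^2}+\frac{\mathrm i\xi'}s\Big)^k=\phi(z)s^{-k}\,\mathrm{He}_k(s+z/s).
\]
By rotation invariance, $\int f_k=\E(1+(\xi+\mathrm i\xi')/s)^k=1$. The Poisson generating function gives
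\[
\E f_H(z)=\phi(z)\,\E e^{\lambda(z/s^2+\mathrm i\xi'/s)}=\phi(z-\lambda).
\]
Write $f_k^\pm$ for the positive and negative parts, and let $M_s(k)$ have density $f_k^+/\int f_k^+$. This density is at $L^1$ distance $2\int f_k^-$ from $f_k$. The total variation distance in the lemma is thus at most $\E\int f_H^-$.

We have $f_k(z)\ge0$ whenever $k\le s^2/16$ and $z\ge-s^2/2$. Let $W=|1+(\xi+\mathrm i\xi')/s|$, and let $\mathcal B$ be the event that $H>s^2/16$ or $\xi<-s/2$. Substituting $z=s\xi$,
\[
\E\int f_H^-\le\E[W^H\mathbf 1_{\mathcal B}]\le\sqrt{\E[W^{2H}]\Pr(\mathcal B)}.
\]
With $v=\lambda/s^2\le1/64$,
\[
\E W^{2H}=\E e^{2vs\xi+v(\xi^2+\xi'^2)}=\frac{e^{2v^2s^2/(1-2v)}}{1-2v}\le2e^{s^2/1984}.
\]
Chernoff bounds give $\Pr(\mathcal B)\le e^{(e-1)\lambda-s^2/16}+e^{-s^2/8}\le2e^{-s^2/32}$. The result follows because $1/64-1/3968\ge1/70$.
\end{proof}

\subsection{Probing bounds}
Throughout this subsection, $\delta=e^{-\kappa^2/2}=(KT)^{-4}$. We use repeatedly that $\gamma\ge n^2$ and $2^J\gamma<2nT$.

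\begin{proof}[Proof of Lemma~\ref{lem:split}]
The levels $j_{t,a}$ and the leaders $A_t^\pm$ are independent of the points of round $t$. In $\E[p_t\cdot\ell_t]$ we may therefore replace $\mathbf 1[a\in S_t]/B$ by $\nu_{j_{t,a}}$.

After this replacement, condition on all pilot points. This fixes the levels and leaves the law of the main points unchanged. For fixed $t$, the counts $H_{t,a}$ are independent across actions. With $j=j_{t,a}$ and $s$ as in \eqref{eq:sim}, $H_{t,a}$ is Poisson with mean
\[
\lambda=4^{-j}\,\frac{Y_{t,a}+n(t-1)}{2n}\le4^{-j}T\le\frac{s^2}{64}.
\]
Moreover, $s\ge2^{-J}\sigma/(2n)\ge\kappa\sigma^2/(4n^2T)\ge64\kappa$. By Lemma~\ref{lem:gauss}, $\widetilde Y_t$ is within total variation distance $2K\delta\le1/T$ of $(Y_{t,a}+r_{t,a}\xi_a/\kappa)_a$. So the conditional laws of $A_t^+$ and $A_t^-$ are within $1/T$ of $q_t(Y_t)$ and $q_t(Y_t-C_t^0)$, respectively. Summing over $t$ proves the lemma. No independence between rounds is needed.
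\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
Fix $t$, $a$ and $j\le J$, and let $\theta=\pm\kappa/(2^j\sigma)$. Then $|\theta4^jy_{t,\tau,a}|\le2n^2T/\sigma^2\le1$. Since $e^x-1-x\le x^2$ for $|x|\le1$,
\[
\ln\E e^{\theta(\widehat Y_{t,a,j}-Y_{t,a})}\le\sum_{\tau<t}4^{-j}(\theta4^jy_{t,\tau,a})^2\le\frac{\kappa^2n^2T}{\sigma^2}\le\frac{\kappa^2}2.
\]
As $|\theta|2^j\gamma=\kappa^2$, we get $|\widehat Y_{t,a,j}-Y_{t,a}|\le2^j\gamma$ except with probability $2\delta$. Since $J+1\le2^J\le T$, all these inequalities hold together except with probability $2KT^2\delta\le1/T$. Assume that they do.

If $j_{t,a}<J$, the stopping condition of the loop gives $Y_{t,a}-(13n+1)r_{t,a}\le Y_{t,a'}+2r_{t,a'}$, which implies (a). If $j_{t,a}=J$, then (a) follows from $\|Y_t\|\le nT\le r_{t,a}$.

For (b), consider the last increase of $j_a$ in round $t$. The radius just before it was $r_{t,a}/2$. The loop condition thus gives $Y_{t,a}-(13n-1)r_{t,a}/2>\min_{a''}Y_{t,a''}$.
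\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:terms}]
We first show that for all $x$ and $a$,
\begin{equation}\label{eq:pot}
\min_{a'}(x_{a'}+2r_{t,a'})-\frac nT\le\Phi_t(x)\le x_a+3r_{t,a},
\qquad\Phi_{t-1}(x)\le\Phi_t(x)+\frac nT.
\end{equation}
The upper bound on $\Phi_t$ follows from $\E\xi_a=0$. For the other two bounds, let $\zeta=\max_a(-1-\xi_a/\kappa)_+$. Then $3+\xi_a/\kappa\ge2-\zeta$ for all $a$, and $\E\zeta\le K\delta$. Both bounds follow from $0\le r_{t,a}-r_{t-1,a}\le r_{t,a}\le2nT$ and $2nTK\delta\le n/T$. In particular, $\Phi_1(0)\ge0$.

\medskip\noindent\textbf{The optimistic term.}
The components of $\mathbf C_t$ have mean $6r_t$, and $C_t^0=6r_0+n\sum_{s=1}^th_{t-s}\beta_s$. By \eqref{eq:h},
\[
6r_{t,a}\le C_{t,a}^0\le6nr_{t,a}.
\]
Let $\mathbf Z_t=\mathbf X_{t+1}-\mathbf C_t$ for $0\le t\le T$. Then $Z_t^0=Y_{t+1}-C_t^0$ and $\mathbf Z_t=P\mathbf Z_{t-1}+n(\mathbf u_t-[\beta_t]_0)$. Lemmas~\ref{lem:score} and~\ref{lem:mix} give
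\[
\sum_tq_t(Y_t-C_t^0)\cdot\ell_t\le\mathcal E+\sum_t\big(\Psi_t(\mathbf Z_t)-\Psi_t(\mathbf Z_{t-1})\big)+\sum_tq_t(Z_t^0)\cdot\beta_t.
\]
By \eqref{eq:pot}, the first sum on the right is at most
\[
\Psi_T(\mathbf Z_T)-\Psi_1(\mathbf Z_0)+n\le L^*-3r_{T,a^*}+6\gamma+n.
\]
For the second sum, suppose $\beta_{t,a}>0$, and let $a'$ minimize $Y_{t,a'}$. Consider the minimum that defines $\Phi_t(Z_t^0)$, on the event $\|\xi\|\le\kappa$. The entry of $a'$ is at most
\[
Y_{t,a'}+n^2-6r_{t,a'}+4r_{t,a'}\le Y_{t,a'}.
\]
By Lemma~\ref{lem:levels}(b), the entry of $a$ is at least
\[
Y_{t,a}-n^2-6nr_{t,a}+2r_{t,a}>Y_{t,a'}.
\]
Hence $q_{t,a}(Z_t^0)\le\Pr(\|\xi\|>\kappa)\le2K\delta$. Since $\sum_{t,a}\beta_{t,a}\le12nKT$, the second sum is at most $24nK^2T\delta\le n$. Altogether, $2R^-\le\mathcal E-3r_{T,a^*}+6\gamma+2n$, which gives the first claim.

\medskip\noindent\textbf{The pessimistic term.}
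Let $U(s)=\sum_{t=s}^Tq_t(Y_t)\cdot\ell_t$ and $\bar U=L^*+3r_{T,a^*}+\mathcal E+n$. The same telescoping argument, applied to $\mathbf X_t$ on $[s,T]$, gives
\begin{equation}\label{eq:U}
U(s)\le\bar U-\Psi_s(\mathbf X_s)\qquad(s\in[T]).
\end{equation}
In particular, $U(1)\le\bar U$.

Let $\omega_j=\nu_j-\nu_{j+1}$ for $j<J$, and $\omega_J=\nu_J$. Let $\theta_{a,j}$ be the last round with $j_{t,a}\le j$. It exists because no level rises in round $1$. Then $\nu_{j_{t,a}}=\sum_j\omega_j\mathbf 1[t\le\theta_{a,j}]$, and so
\begin{equation}\label{eq:layers}
R^++\frac{L^*}2=\Big(\frac12-K\nu_0\Big)U(1)+\sum_{a,j}\omega_j\big(L_{\theta_{a,j}+1,a}+U(\theta_{a,j}+1)\big).
\end{equation}
The weights on the right are nonnegative and sum to $1/2$.

Fix $a,j$ and write $\theta=\theta_{a,j}$. By Lemma~\ref{lem:levels}(a) and the monotonicity of the radii, each $x\in\{Y_1,\dots,Y_\theta\}$ satisfies
\[
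x_a\le x_{a'}+2r_{\theta,a'}+14n2^j\gamma\qquad\text{for all }a'.
\]
These inequalities extend to the convex hull. By Lemma~\ref{lem:score}(c) and \eqref{eq:pot}, every component $x$ of $P\mathbf X_\theta$ then satisfies
\[
x_a-\Phi_\theta(x)\le14n2^j\gamma+2n\sqrt Q+n.
\]
Averaging over the components bounds $L_{\theta,a}-\Psi_\theta(\mathbf X_\theta)$ by the same quantity. With \eqref{eq:U},
\[
L_{\theta+1,a}+U(\theta+1)\le1+L_{\theta,a}+U(\theta)\le\bar U+14n2^j\gamma+2n\sqrt Q+n+1.
\]
Finally, $\sum_{a,j}\omega_j2^j\le\sum_j2^{-j}\le2$. Substituting in \eqref{eq:layers},
\[
R^+\le\tfrac12(\mathcal E+3r_{T,a^*})+n\sqrt Q+28n\gamma+n+\tfrac12,
\]
which gives the second claim.
\end{proof}

\subsection{Blocking bound}
\begin{proof}[Proof of Lemma~\ref{lem:block}]
Condition on $o$ and on everything up to the choice of $p_k$. A given round of block $k$ equals $\pi_k(a)$ with probability $1/B$ for each $a$. So the action in that round has law $p_k$, and the conditional mean of $\ell'_k$ is the average loss vector of the block. The agent's expected total loss is therefore $B\,\E\sum_kp_k\cdot\ell'_k$. Likewise, $L^*=B\,\E\sum_k\ell'_{k,a^*}$. This gives $R(T)\le B\,\E R'$.

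Let $\Delta'_{k,w}$ denote the window errors of the induced instance. Given $o$, each coordinate of $\Delta'_{k,w}$ is a sum of at most $v=\min\{w,N\}$ independent terms in $[-1,1]$, and the mean of $\Delta'_{k,w}$ is $\Delta_{t_k,Bw}/B$. Hoeffding's inequality and a union bound over the actions give
\[
\E\big\|\Delta'_{k,w}-\Delta_{t_k,Bw}/B\big\|^2\le\int_0^\infty\min\{1,2Ke^{-x/(2v)}\}\,dx=2v(1+\ln2K).
\]
Each $t$ is the start of a block with probability at most $1/B$. Therefore
\[
\E Q'\le\frac2{B^2}\sum_{w\in\mathcal W}\sum_t\frac{\|\Delta_{t,Bw}\|^2}{Bw}+4N(1+\ln2K)\sum_{w\in\mathcal W}\min\{1,N/w\}.
\]
The double sum is at most $Q$, since $Bw\in\mathcal W$. The last sum is at most $3+\log_2N$.
\end{proof}

\subsection{Comparison of inaccuracy measures}
\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Fix $t$. Let $x_k=\|\ell_{t-k}-\ell_{t-k}^{(t-1)}\|\le1$ for $k\ge1$, and $x=\sum_kx_k$. Splitting the sum at $w=x$ gives
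\[
\sum_{w\in\mathcal W}\frac{\|\Delta_{t,w}\|^2}w\le\sum_{w\in\mathcal W}\frac{\min\{w,x\}^2}w\le4x.
\]
By Cauchy--Schwarz, $(\sum_{k\le w}x_k)^2\le2\sqrt w\sum_{k\le w}\sqrt k\,x_k^2$. So the same sum is also at most
\[
2\sum_k\sqrt k\,x_k^2\sum_{w\in\mathcal W,\,w\ge k}w^{-1/2}\le\frac2{1-2^{-1/2}}\sum_kx_k^2\le7\sum_kx_k^2.
\]
Sum over $t$. For the comparison with $\Lambda$, note that $\|z\|\le\min\{1,\|z\|_2\}$ for $z\in[-1,1]^K$.
\end{proof}

\section{Deferred proofs from Section~\ref{sec:lower}}
\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Some residue class $\mathcal T\subseteq[T]$ modulo $w$ satisfies $\sum_{t\in\mathcal T}b_{t,w}^2\ge Q_w(\varepsilon)$. The intervals $I_t=[t-w,t-1]\cap[T]$, $t\in\mathcal T$, are disjoint. Draw independent uniform signs $\chi_t$, and set
\[
\ell_{\tau,1}=\tfrac12\big(1+\chi_t\varepsilon_\tau^{(t-1)}\big)\qquad(\tau\in I_t).
\]
All other losses equal $1/2$ and are reported exactly. The report on $\ell_{\tau,1}$ is $1/2$ through the end of round $t-1$, and exact afterwards. By monotonicity, the instance obeys the schedule.

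The actions in $I_t$ are independent of $\chi_t$, so the agent's expected loss is $T/2$. The best action has loss $T/2+\frac12\min\{0,\sum_{t\in\mathcal T}\chi_tb_{t,w}\}$. Khinchin's inequality states that $\E|\sum_t\chi_tx_t|\ge\|x\|_2/\sqrt2$ for every real vector $x$ \cite{Sz}. Averaged over the signs, the regret is thus
\[
\frac14\E\Big|\sum_{t\in\mathcal T}\chi_tb_{t,w}\Big|\ge\sqrt{Q_w(\varepsilon)/32}.
\]
Some choice of signs attains at least this value.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:online}]
The partial sum $Q_{\le t}=\sum_{s\le t}\sum_wb_{s,w}^2/w$ is deterministic, non-decreasing, and known before round $t$. Assign round $t$ to the least epoch $k\ge0$ with $Q_{\le t}\le2^kKT$. In each nonempty epoch, run a fresh copy of the algorithm of Corollary~\ref{cor:main}, with horizon $T$ and $\bar Q=2^kKT$, on the rounds of that epoch only.

For the analysis, pad the epoch to length $T$ with zero-loss rounds, and make all feedback exact from the end of the epoch onward. This changes none of the decisions in the epoch. The padded instance has multiscale inaccuracy at most $\bar Q$, so the regret in the epoch is $\widetilde O(\sqrt{2^kKT})$. These bounds grow geometrically, and the last epoch satisfies $2^kKT\le KT+2Q(\varepsilon)$. Their sum is $\widetilde O(\sqrt{KT+Q(\varepsilon)})$.
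\end{proof}

\end{document}
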